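# Derivative-Free Quasi-Newton Methods of Asymptotically Optimal Order for Equality Constrained Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimization problem with $n$ variables and $r<n$ equality constraints is solved through strictly convex quadratic programs built from function values alone. An iteration uses $d+1$ evaluations, where $d=n-r$, and $D=r+d(d+1)/2$ more are spent once per cycle of iterations. For twice continuously differentiable data, under linear independence and second order sufficiency, the method is locally convergent and its output converges at a one-step superlinear rate. If the second derivatives are Lipschitz continuous, a suitable cycle length gives an R-order per evaluation of at least $1+(1+o(1))\ln(D/d)/D$ as $n\to\infty$. We prove that no deterministic or randomized method can guarantee a larger leading term, even if a first or second partial derivative costs no more than a function value. Exact arithmetic is assumed throughout.

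Key words: Quasi-Newton methods, Constrained optimization, Derivative-free methods, Superlinear convergence, Optimal order.

## 1 Introduction

We seek a local solution $x_*\in R^n$ of the problem

$$\text{minimize } f(x)\quad\text{subject to } h_i(x)=0,\quad 1\le i\le r, \tag{1}$$

where $0\le r<n$. Write $h=(h_1,\dots,h_r)^T$, $F=(f,h_1,\dots,h_r)^T$ and $L(x,\lambda)=f(x)+\lambda^Th(x)$. The usual conditions are imposed at the feasible point $x_*$:

1) $F$ is twice continuously differentiable near $x_*$;
2) the Jacobian $h'(x_*)$ has rank $r$;
3) $\nabla_xL(x_*,\lambda_*)=0$ for some $\lambda_*$;
4) $\nabla^2_{xx}L(x_*,\lambda_*)$ is positive definite on the kernel of $h'(x_*)$.

Sequential quadratic programming takes $x_{k+1}=x_k+p_k$, where $p_k$ solves

$$\text{minimize } g_k^Tp+\tfrac12p^TA_kp\quad\text{subject to } h(x_k)+J_kp=0. \tag{2}$$

Normally $g_k=\nabla f(x_k)$ and $J_k=h'(x_k)$. Moraru [1] builds positive definite matrices $A_k$ from differences of gradients and, under conditions 1)–4), obtains local convergence at a two-step superlinear rate. This rate goes back to Powell [2] and is typical of reduced Hessian methods [3,4]. The one-step rate was characterized in [5], and it is attained by secant updates of the augmented Lagrangian [6]. All these methods need the gradient of $f$ and the whole Jacobian of $h$ at every iterate. We ask how much of this information can be dispensed with, and what rate can be had for a given amount of it.

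By an *evaluation* we mean the computation of one vector $(\mathcal DF)(x)\in R^{1+r}$, where $\mathcal D$ is a scalar linear differential operator of order at most two. Thus $F(x)$ costs one evaluation, and so does a partial or directional derivative of $F$. The matrix $F'(x)$ costs $n$. Let $w_M$ be the approximation which a method returns after $M$ evaluations. The *efficiency* of the run is

$$\liminf_{M\to\infty}\frac1M\ln\ln\frac1{\|w_M-x_*\|}, \tag{3}$$

where the double logarithm is read as $0$ for errors above $1/e$ and as $+\infty$ for zero error. The exponential of (3) is the R-order per evaluation.

Superlinear unconstrained minimization without derivatives is classical [7]. Shamanskii [8] and Brent [9] raised the efficiency of Newton-type methods by keeping one matrix for many steps, and this device is applied to minimization by function values in [10]. Limits on the order are known for scalar equations [11] and for certain classes of iterations for systems [12]; see also [13]. For linear systems, a number of matrix-vector products proportional to the dimension is necessary [14,15]. A lower bound with a doubly logarithmic term for second order methods is proved in [16]. To the best of our knowledge, the optimal value of (3) has not been determined for large $n$, even without constraints.

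Put

$$d=n-r,\qquad D=r+\frac{d(d+1)}2,\qquad K=\frac Dd. \tag{4}$$

Since $d^2\le2D$ and $D\ge n$, we have $d\le 2K$ and $K\ge\max\{1,\sqrt{n/2}\}$.

In Section 2 we keep the hypotheses of [1] and the positive definiteness of $A_k$, but use no derivatives. With long enough cycles an iteration costs on average at most $n-r+2$ values of $F$. The output, which is the solution of (2) with a small computable shift, converges at a one-step superlinear rate. Sections 3 and 4 bound the efficiency of all methods. For problems with Lipschitz second derivatives, the best efficiency that can be guaranteed locally turns out to be

$$e_*(n,r)=\frac{\ln K+O(\ln\ln K)}D\qquad(n\to\infty), \tag{5}$$

uniformly in $r$, and the method of Section 2 attains this expression. The optimal order per evaluation is therefore $1+(2+o(1))\ln n/n^2$ without constraints, and $1+(1+o(1))\ln n/n$ when $n-r$ is fixed.

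The reuse of matrices is taken from [8,9], and for $r=0$ our method is a variant of the known ones. The idea of iterating a tangent basis together with the point appears in automatic differentiation [17]. Conditioning a Gaussian instance on adaptive linear measurements is a standard tool, used for example in [15], and so is the nesting of small perturbations. The contributions claimed here are the constrained method with its evaluation count and, above all, the matching bound for all methods.

## 2 The method and its rate of convergence

The method has an integer parameter $m\ge1$, the length of a cycle. Its starting data are a point $x_0$ and a number $\eta>0$.

First compute the forward difference Jacobian $J$ of $h$ at $x_0$ with step $\eta$. Select $r$ of its columns by the Gram–Schmidt process with column pivoting. Call the corresponding variables $y\in R^r$ and the others $u\in R^d$, and write $x=(u,y)$, $J=(J_u,J_y)$. Put $P_0=-J_y^{-1}J_u$ and $R_{-1}=\eta$.

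Every pivot is at least $n^{-1/2}$ times the least singular value of $J$. Hence $\partial_yh(x_*)$ is nonsingular when $(x_0,\eta)$ is close to $(x_*,0)$. There are finitely many splittings of the variables, so in the analysis we may regard the splitting as fixed.

For an $r\times d$ matrix $P$ let

$$Z(P)=\begin{bmatrix}I\\P\end{bmatrix},\qquad Y=\begin{bmatrix}0\\I\end{bmatrix},$$

of sizes $n\times d$ and $n\times r$. Coordinate vectors are denoted by $v_a$. If a matrix has $1+r$ rows, the superscript $f$ marks its first row and the superscript $h$ the remaining ones. For $r=0$ all objects related to $h$ and $y$ are absent.

Iteration $k=0,1,\dots$ consists of four steps. In them $z_1,\dots,z_d$ are the columns of $Z_k=Z(P_k)$.

*Step 1.* Evaluate $F(x_k)$, put

$$\eta_k=\|h(x_k)\|^{2/3}+R_{k-1}^{4/3}, \tag{6}$$

and evaluate $F(x_k+\eta_kz_a)$ for $1\le a\le d$.

*Step 2.* If $m$ divides $k$, renew the $(1+r)\times r$ matrix $B$ and the vectors $\Gamma_{ab}=\Gamma_{ba}\in R^{1+r}$, $1\le a,b\le d$:

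$$\begin{aligned}Bv_i&=\frac{F(x_k+\eta_kYv_i)-F(x_k)}{\eta_k},\qquad 1\le i\le r,\\ \Gamma_{ab}&=\frac{F(x_k+\eta_kz_a+\eta_kz_b)-F(x_k+\eta_kz_a)-F(x_k+\eta_kz_b)+F(x_k)}{\eta_k^2}.\end{aligned} \tag{7}$$

Then put

$$\bar\lambda^T=\big(1,\,-B^f(B^h)^{-1}\big),\qquad S=(\bar\lambda^T\Gamma_{ab})_{a,b=1}^d. \tag{8}$$

For other $k$ keep the previous $B,\Gamma,\bar\lambda,S$. For $s\in R^d$, let $\Gamma[s]$ be the matrix whose column $a$ is $\sum_b\Gamma_{ab}s_b$.

*Step 3.* Form the matrix $G_k$ with columns

$$G_kv_a=\frac{F(x_k+\eta_kz_a)-F(x_k)}{\eta_k}-\frac{\eta_k}2\Gamma_{aa},$$

and solve (2) with

$$\begin{bmatrix}g_k^T\\J_k\end{bmatrix}=[G_k,\ B]\,[Z_k,\ Y]^{-1},\qquad A_k=\begin{bmatrix}S&0\\0&0\end{bmatrix}+J_k^TJ_k. \tag{9}$$

If $B^h$ is nonsingular and $S$ is positive definite, elimination of the constraints gives the solution

$$p_k=Z_ks_k-Y(B^h)^{-1}\big(h(x_k)+G_k^hs_k\big),\qquad s_k=-S^{-1}G_k^T\bar\lambda. \tag{10}$$

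*Step 4.* Put

$$\begin{aligned}x_{k+1}&=x_k+p_k,& P_{k+1}&=P_k-(B^h)^{-1}\big(G_k+\Gamma[s_k]\big)^h,\\ R_k&=\|p_k\|+\|P_{k+1}-P_k\|+\eta_k,&\quad \hat x_k&=x_{k+1}+R_kv_1.\end{aligned} \tag{11}$$

The point $\hat x_k$ is the output of the iteration.

We call this process the method (6)–(11). The numbers $\eta_k$ and $R_k$ are always positive. Step 1 takes $d+1$ values of $F$ and a renewal takes $D$ more, so a cycle costs $D+m(d+1)$ values. For $m\ge D$ this is at most $d+2$ per iteration on average.

To study the method, put

$$P_*=-\partial_yh(x_*)^{-1}\partial_uh(x_*),\quad Z_*=Z(P_*),\quad B_*=F'(x_*)Y,\quad \Gamma^*_{ab}=F''(x_*)[Z_*v_a,Z_*v_b],$$

and $\bar\lambda_*^T=(1,\lambda_*^T)$. Conditions 2)–4) give

$$F'(x_*)Z_*=0,\qquad\bar\lambda_*^TB_*=0,\qquad S_*:=(\bar\lambda_*^T\Gamma^*_{ab})=Z_*^T\nabla_{xx}^2L(x_*,\lambda_*)Z_*\succ0. \tag{12}$$

The error is measured by

$$E_k=\|x_k-x_*\|+\|P_k-P_*\|+\eta_k.$$

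If $E_k\le1$, all points evaluated in iteration $k$ lie within $c_0E_k$ of $x_*$, where $c_0=2\|Z_*\|+3$. Let

$$\omega(t)=t+\sup\{\|F''(x)-F''(x_*)\|:\ \|x-x_*\|\le c_0t\}.$$

By condition 1), $\omega(t)\to0$ as $t\to0$.

**Lemma 1** *Under conditions 1)–4) there are constants $c,\bar E>0$ with the following property. Let $j\le k$ be the index of the last renewal, and suppose that $E_k\le E_j\le\bar E$. Then iteration $k$ is well defined, the eigenvalues of $A_k$ lie in $[1/c,c]$, and*

$$E_{k+1}\le c\big(\omega(E_j)^{2/3}+E_k^{1/3}\big)E_k. \tag{13}$$

*Proof.* Write $E=E_k$ and $\delta=\omega(E_j)\ge E$. The second difference in (7) is a mean of $F''(x)[z_a,z_b]$ over points within $c_0E_j$ of $x_*$. Hence $\Gamma-\Gamma^*=O(\delta)$, and clearly $B-B_*=O(\delta)$. For small $\bar E$ it follows that $\bar\lambda-\bar\lambda_*=O(\delta)$ and $S-S_*=O(\delta)$. In particular $S\succ0$, and the inverses of $S$ and $B^h$ are bounded.

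Decompose $x_k-x_*=Z_*\tau+Y\zeta$. By (6), $\|h(x_k)\|\le E^{3/2}$. Since $h(x_k)=B_*^h\zeta+O(E^2)$, we have $\zeta=O(E^{3/2})$.

Taylor's formula gives $G_k=F'(x_k)Z_k+O(\delta E)$ and

$$F'(x_k)Z_k=F'(x_*)Z_k+F''(x_*)[x_k-x_*,Z_*\,\cdot\,]+O(\delta E).$$

Put $\sigma=(\delta+E^{1/2})E$. Using (12), we obtain

$$G_k=B_*(P_k-P_*)+\Gamma^*[\tau]+O(\sigma). \tag{14}$$

Thus $G_k=O(E)$ and $J_k=h'(x_*)+O(\delta)$. The matrix $A_k$ is therefore within $O(\delta)$ of $\operatorname{diag}(S_*,0)+h'(x_*)^Th'(x_*)$. The latter is positive definite, because $S_*\succ0$ and $B_*^h$ is nonsingular. This proves the assertion about $A_k$.

From (12) and (14), $G_k^T\bar\lambda=S_*\tau+O(\sigma)$, so $s_k=-\tau+O(\sigma)$. Formula (10) gives $p_k=Z_*s_k+O(E^{3/2})$, and (14) gives $G_k+\Gamma[s_k]=B(P_k-P_*)+O(\sigma)$. Consequently

$$x_{k+1}-x_*=O(\sigma),\qquad P_{k+1}-P_*=O(\sigma),\qquad R_k=O(E).$$

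Finally, both $h'(x_k)Z_ks_k$ and $G_k^hs_k$ are $O(E^2)$. Hence

$$h(x_{k+1})=\big(I-h'(x_k)Y(B^h)^{-1}\big)h(x_k)+O(E^2)=O(\delta E^{3/2}+E^2).$$

By (6), $\eta_{k+1}=O(\delta^{2/3}E+E^{4/3})$. Adding the estimates of the three parts of $E_{k+1}$ gives (13). $\square$

**Theorem 1** *Let conditions 1)–4) hold and let $m\ge1$. If $\|x_0-x_*\|$ and $\eta$ are small enough, the method (6)–(11) is well defined, the matrices $A_k$ are bounded and uniformly positive definite, and $E_k\to0$. Moreover,*

$$\frac{E_{k+1}}{E_k}\to0,\qquad\frac{\|\hat x_k-x_*\|}{E_k}\to1,\qquad\frac{\|\hat x_{k+1}-x_*\|}{\|\hat x_k-x_*\|}\to0. \tag{15}$$

*Proof.* We have $E_0\to0$ as $(x_0,\eta)\to(x_*,0)$. We may therefore assume that $E_0\le\bar E$ and $c(\omega(E_0)^{2/3}+E_0^{1/3})\le1/2$. By induction, Lemma 1 applies at every iteration and $E_{k+1}\le E_k/2$. The last renewal index satisfies $j>k-m$, so the factor in (13) tends to zero.

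By the triangle inequality, $|R_k-E_k|\le E_{k+1}$. Hence $\big|\,\|\hat x_k-x_*\|-E_k\big|\le2E_{k+1}$, which gives the other two limits. $\square$

*Remark.* The unshifted point is eventually the more accurate one, since $\|x_{k+1}-x_*\|\le E_{k+1}=o(\|\hat x_k-x_*\|)$. Its error may, however, be accidentally far smaller than the errors of the differences. For this reason the last limit in (15) is asserted for $\hat x_k$ and not for $x_k$. The shift has no other purpose and does not affect later iterations.

**Theorem 2** *Under the assumptions of Theorem 1, let $F''$ be Lipschitz continuous near $x_*$. Take as $w_M$ the last output available after $M$ evaluations. Then the efficiency (3) is at least*

$$\frac{\ln(1+m/4)}{D+m(d+1)}. \tag{16}$$

*Proof.* Now $\omega(t)=O(t)$. In a cycle beginning at a large index $j$, the factor in (13) is $O(E_j^{1/3})$ and hence at most $E_j^{1/4}$. Therefore $E_{j+m}\le E_j^{1+m/4}$, and

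$$\ln\ln(1/E_{im})\ge i\ln(1+m/4)-O(1).$$

After $M$ evaluations, $M/(D+m(d+1))-O(1)$ cycles are complete. It remains to use the second limit in (15) and the monotonicity of $E_k$. $\square$

## 3 The estimate for polynomial problems

We now show that fewer than $D$ evaluations give only a limited gain in accuracy, even on very simple problems. In this section $C$ denotes positive constants depending only on $n$.

Let $Q$ be the space of polynomials in $x=(u,y)$ spanned by $1$, the coordinates $u_a$, $y_i$ and the products $u_au_b$. It has dimension $1+d+D$, and we give it the Euclidean norm of the coefficients. Let

$$F^0(u,y)=\big(\tfrac12\|u\|^2,\ y\big)\in Q^{1+r},$$

and let $\Omega$ be a small closed ball about $F^0$ in $Q^{1+r}$.

For $F\in\Omega$ the matrix $\partial_yh$ is constant and nonsingular. The feasible set is therefore the graph of a quadratic map $y=y_F(u)$. For $q\in Q$ put $\tilde q(u)=q(u,y_F(u))$, a polynomial of degree at most two. We take $\Omega$ so small that the Hessian $S$ of $\tilde f$ satisfies $I/2\preceq S\preceq2I$. If $u_*$ is the minimizer of $\tilde f$, the solution of (1) is $x_*(F)=(u_*,y_F(u_*))$.

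Define a linear map $T=T(F):Q\to R^d$ by

$$Tq=\nabla\tilde q(u_*).$$

Both $x_*(F)$ and $T(F)$ are rational in the coefficients of $F$, with denominators that do not vanish on $\Omega$. The identity $q(u,y)=\tilde q(u)+(\nabla_yq)^T(y-y_F(u))$ shows that

$$q\mapsto\big(\tilde q(u_*),\ Tq,\ \nabla^2\tilde q,\ \nabla_yq\big) \tag{17}$$

is a linear isomorphism, the third component ranging over symmetric matrices. By compactness, this map and its inverse are bounded uniformly on $\Omega$.

We need two variations of $F$, each determined by a polynomial $p\in Q$. A dot denotes the derivative at $t=0$.

In the first variation $f$ is replaced by $f+tp$. The map $y_F$ does not change, and

$$\dot u_*=-S^{-1}Tp,\qquad\dot Tq=-(\nabla^2\tilde q)S^{-1}Tp. \tag{18}$$

In the second, $F$ is replaced by $F-tp\,\partial_{y_i}F$. Since $\partial_{y_i}F$ is a constant vector, the new map belongs to $Q^{1+r}$ and equals $F(u,y-tp(u,y)v_i)$. Hence $\tilde f$ and $u_*$ do not change, while $\dot y_F=\tilde p\,v_i$. Therefore

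$$\dot Tq=(\partial_{y_i}q)\,Tp. \tag{19}$$

The next two lemmas belong to linear algebra.

**Lemma 2** *Let $H(t)$ be a $d\times l$ matrix, differentiable at $t=0$. Suppose that every minor $\mu$ of it satisfies $|\dot\mu|\le\Lambda|\mu(0)|$. Then for each $q\in\ker H(0)$ there is a vector $q'$ such that*

$$\dot Hq=H(0)q',\qquad\|q'\|\le2\sqrt{dl}\,\Lambda\|q\|.$$

*Proof.* Let $\rho$ be the rank of $H(0)$. If $\rho=0$, the hypothesis gives $\dot H=0$. Otherwise choose a minor $\mu$ of order $\rho$ with the largest modulus at $t=0$. Let $\mathcal I$ and $\mathcal J$ be its sets of rows and columns.

For $b\notin\mathcal J$, let $q_b(t)$ be the vector which agrees with $v_b$ outside $\mathcal J$ and is annihilated by the rows $\mathcal I$ of $H(t)$. By Cramer's rule, its coordinates in $\mathcal J$ are, up to sign, minors of order $\rho$ divided by $\mu$. At $t=0$ they have modulus at most $1$, so their derivatives have modulus at most $2\Lambda$.

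The coordinates of $H(t)q_b(t)$ outside $\mathcal I$ are, up to sign, minors of order $\rho+1$ divided by $\mu$. These minors vanish at $t=0$, and by hypothesis so do their derivatives. Hence $\dot Hq_b(0)=-H(0)\dot q_b$, where $\|\dot q_b\|\le2\sqrt d\,\Lambda$.

Every $q\in\ker H(0)$ equals $\sum_{b\notin\mathcal J}(v_b^Tq)\,q_b(0)$, and the assertion follows. $\square$

**Lemma 3** *Let $W_0\succeq W_1\succeq\dots\succeq W_N\succeq0$ be symmetric $d\times d$ matrices whose successive differences have rank at most one. Suppose that $W_0\succeq\varepsilon I$, where $0<\varepsilon\le1/(12+6Nd)$.*

*a) If $W_k\preceq\varepsilon^{-6}W_{k+1}$ for all $k<N$, then $\|W_N\|\ge\varepsilon^{1+6N/d}$.*

*b) Let $\mathcal X$ be a linear space of symmetric matrices, of dimension $\kappa\ge1$. If $XW_kX\preceq\varepsilon^{-6}W_{k+1}$ for all $k<N$ and all $X\in\mathcal X$ of Frobenius norm one, then $\|W_N\|\ge\varepsilon^{8+21Nd/\kappa}$.*

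*Proof.* a) By induction all $W_k$ are nonsingular. The matrix $W_{k+1}^{-1/2}W_kW_{k+1}^{-1/2}$ has $d-1$ eigenvalues equal to one, and the remaining eigenvalue is at most $\varepsilon^{-6}$. Thus $\det W_N\ge\varepsilon^{d+6N}$, which gives the estimate.

b) Put $l_0=\lfloor3Nd/\kappa\rfloor+1$. If the estimate fails, then $\|W_N\|<\varepsilon^{7l_0+1}$. For $t>0$ define

$$\Pi_k(t)=W_k(W_k+tI)^{-1}=I-t(W_k+tI)^{-1}.$$

These matrices lie between $0$ and $I$, are nonincreasing in both $k$ and $t$, and satisfy $\Pi_k(t)\preceq W_k/t$.

Fix $l$ with $1\le l\le l_0$, and put

$$t=\varepsilon^{7l},\quad t'=\varepsilon^{7(l+1)},\quad\Delta_k=\Pi_k(t)-\Pi_{k+1}(t),\quad\Phi_k=\Pi_{k+1}(t')-\Pi_{k+1}(t).$$

Both $\Delta_k$ and $\Phi_k$ are positive semidefinite. The matrix $\Delta_k$ has rank at most one and $\Delta_k\preceq I$, so $\operatorname{tr}\Delta_k\le1$. Also

$$\sum_{k<N}\Delta_k=\Pi_0(t)-\Pi_N(t)\succeq(1-2\varepsilon)I,\qquad\sum_{i\le k}\Delta_i\preceq t'(W_{k+1}+t'I)^{-1}+\Phi_k.$$

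Take $X\in\mathcal X$ of Frobenius norm one. Because $X$ is symmetric, the numbers $\operatorname{tr}(\Delta_iX\Delta_kX)$ are nonnegative and symmetric in $i,k$. Hence

$$\begin{aligned}(1-2\varepsilon)^2&\le\sum_{i,k<N}\operatorname{tr}(\Delta_iX\Delta_kX)\le2\sum_{k<N}\sum_{i\le k}\operatorname{tr}(\Delta_iX\Delta_kX)\\&\le2\sum_{k<N}t'\operatorname{tr}\big((W_{k+1}+t'I)^{-1}X\Delta_kX\big)+2\sum_{k<N}\operatorname{tr}(\Phi_kX\Delta_kX).\end{aligned}$$

We have $X\Delta_kX\preceq t^{-1}\varepsilon^{-6}W_{k+1}$. Each term of the first sum in the last line is therefore at most $d\varepsilon^{-6}t'/t=d\varepsilon$. By the restriction on $\varepsilon$,

$$\frac13\le\sum_{k<N}\operatorname{tr}(\Phi_kX\Delta_kX). \tag{20}$$

On the space of all $d\times d$ matrices with the Frobenius scalar product, the operator $X\mapsto\Phi_kX\Delta_k$ is positive semidefinite. Its trace is $\operatorname{tr}\Phi_k\operatorname{tr}\Delta_k\le\operatorname{tr}\Phi_k$. Summing (20) over an orthonormal basis of $\mathcal X$, we obtain

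$$\frac\kappa3\le\sum_{k<N}\Big(\operatorname{tr}\Pi_{k+1}(\varepsilon^{7(l+1)})-\operatorname{tr}\Pi_{k+1}(\varepsilon^{7l})\Big).$$

Now sum over $l=1,\dots,l_0$. For each $k$ the right side telescopes to at most $d$. Thus $l_0\kappa/3\le Nd$, contrary to the choice of $l_0$. $\square$

Fix an integer $N$ with $0\le N<D$, and put

$$\Theta=\frac{KD}{D-N}\ge K\ge1. \tag{21}$$

Let $\xi$ be a standard Gaussian vector in $Q^{1+r}$. A *rule* chooses linear functionals $\varphi_1,\dots,\varphi_N$ on $Q$ one after another. After choosing $\varphi_k$ it receives the values of $\varphi_k$ on the $1+r$ components of $\xi$. For each $k=0,\dots,N$ it also names two points of $R^n$. These two points and $\varphi_{k+1}$ are Borel functions of the first $k$ answers.

Let $\Omega'$ be the ball concentric with $\Omega$ and of half the radius.

**Lemma 4** *There are $C,\varepsilon_0>0$, depending only on $n$, with the following property. Let $\bar F\in\Omega'$, $0<\varepsilon\le\varepsilon_0$ and $F=\bar F+\varepsilon\xi$. For every rule, with probability at least $1-C\varepsilon$, we have $\|\xi\|\le\varepsilon^{-1/2}$, $F\in\Omega$, and all the named points are at distance greater than $\varepsilon^{28\Theta}$ from $x_*(F)$.*

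*Proof.* By Markov's inequality, $\|\xi\|\le\varepsilon^{-1/2}$ with probability at least $1-C\varepsilon$. For small $\varepsilon_0$ this implies $F\in\Omega$.

Let $Q_k$ be the common kernel of $\varphi_1,\dots,\varphi_k$, with $Q_0=Q$. Given the first $k$ answers, the component of $\xi$ orthogonal to $Q_k^{1+r}$ is known, and the component in $Q_k^{1+r}$ is standard Gaussian. This follows by induction. Indeed, either $Q_{k+1}=Q_k$ and the next answer is already known, or that answer reveals exactly the coordinates of $\xi$ along the normal to $Q_{k+1}$ in $Q_k$. These are independent of the remaining coordinates.

The first $k$ answers determine the following rational functions of $F$:

- the coordinates of $u_*-u$, for each of the two points $(u,y)$ named at that moment;
- if $k<N$, all minors of the restriction of $T(F)$ to $Q_{k+1}$, written in an orthonormal basis of $Q_{k+1}$.

Here it matters that $Q_{k+1}$ is known before answer $k+1$ is received. Bases are chosen measurably, for instance by the Gram–Schmidt process. The number of these functions, and the degrees of their numerators and denominators, are bounded in terms of $n$.

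We claim that, outside an event of probability at most $C\varepsilon$, each such function $\psi$ satisfies at the actual $F$

$$|\partial_V\psi(F)|\le C\varepsilon^{-2}\|V\|\,|\psi(F)|\qquad\text{for all }V\in Q_k^{1+r}. \tag{22}$$

Condition on the first $k$ answers and on all but one of the coordinates of $\xi$ in an orthonormal basis of $Q_k^{1+r}$. Call the free coordinate $t$. If the corresponding line misses $\Omega$, or if $\psi$ vanishes identically on it, there is nothing to prove. Otherwise

$$\Big|\frac{d\psi/dt}{\psi}\Big|\le\sum_i\frac1{|t-t_i|},$$

where $t_i$ are the boundedly many complex roots of the numerator and the denominator. The right side is at most $1/\varepsilon$ outside a set of length $C\varepsilon$, and the Gaussian density is bounded. A unit change of $t$ moves $F$ by $\varepsilon$. A union bound over the coordinates, the functions and $k$ proves (22).

From now on fix an outcome for which $\|\xi\|\le\varepsilon^{-1/2}$ and (22) holds for all $k$. Let $\pi_k$ be the orthogonal projector onto $Q_k$, and put

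$$W_k=S^{-1/2}T\pi_kT^TS^{-1/2}.$$

These matrices decrease by terms of rank at most one. By (17), $W_0\succeq\varepsilon I$ for small $\varepsilon_0$. The image $\mathcal E_k$ of the unit ball of $Q_k$ under $S^{-1/2}T$ is an ellipsoid with support function $w\mapsto(w^TW_kw)^{1/2}$.

Consider the space

$$\mathcal V=\{q\in Q_N:\ \tilde q(u_*)=0,\ Tq=0\}.$$

Its dimension is at least $D-N\ge1$. By (17), $\|q\|\le C(\|\nabla^2\tilde q\|+\|\nabla_yq\|)$ on $\mathcal V$.

Take $q\in\mathcal V$, $k<N$ and $p\in Q_k$ with $\|p\|\le1$. The directions of the variations (18) and (19) belong to $Q_k^{1+r}$ and have norm at most $C$. By (22), Lemma 2 applies with $\Lambda=C\varepsilon^{-2}$ to the restriction of $T$ to $Q_{k+1}$, whose kernel contains $q$. Thus in both variations $\dot Tq=Tq'$ for some $q'\in Q_{k+1}$ with $\|q'\|\le C\varepsilon^{-2}\|q\|$. Writing $X(q)=S^{-1/2}(\nabla^2\tilde q)S^{-1/2}$, we obtain

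$$X(q)\,\mathcal E_k\subset C\varepsilon^{-2}\|q\|\,\mathcal E_{k+1},\qquad(\partial_{y_i}q)\,\mathcal E_k\subset C\varepsilon^{-2}\|q\|\,\mathcal E_{k+1}. \tag{23}$$

We distinguish two cases, decreasing $\varepsilon_0$ where necessary.

1) Some nonzero $q\in\mathcal V$ has $\|\nabla_yq\|\ge\|\nabla^2\tilde q\|$. Then $\|q\|\le C|\partial_{y_i}q|$ for some $i$. Comparing support functions in the second inclusion of (23) gives $W_k\preceq\varepsilon^{-6}W_{k+1}$. Lemma 3a) applies, and its exponent is $1+6N/d\le7\Theta$.

2) There is no such $q$. Then $\|q\|\le C\|X(q)\|$ on $\mathcal V$. The symmetric matrices $X(q)$ therefore form a space of dimension at least $D-N$. By the first inclusion of (23), this space satisfies the hypothesis of Lemma 3b). Since $d\le2K$, the exponent there is at most $8+21Nd/(D-N)\le50\Theta$.

In both cases $\|W_N\|\ge\varepsilon^{50\Theta}$. So there is a unit vector $p\in Q_N$ with $\|S^{-1/2}Tp\|\ge\varepsilon^{25\Theta}$.

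Let $(u,y)$ be a point named after $k\le N$ answers. Since $p\in Q_k$, we may apply (22) to the coordinates of $u_*-u$ along the variation (18). This gives

$$\|S^{-1}Tp\|\le C\varepsilon^{-2}\|u_*-u\|.$$

Hence $\|u_*-u\|\ge C^{-1}\varepsilon^{2+25\Theta}>\varepsilon^{28\Theta}$ for small $\varepsilon_0$. $\square$

## 4 The best possible order of convergence

By a *method* we now mean any procedure that receives starting data $(x_0,\eta)$ and, after $M$ evaluations, produces the approximation $w_M$ and the point and operator of the next evaluation. These are Borel functions of the starting data, the previous answers and a random seed independent of the problem. Memory and arithmetic work are unrestricted. A method that stops is regarded as repeating its last evaluation and its last approximation.

**Theorem 3** *Fix integers $0\le r<n$, $\nu\ge3$ and $0\le N<D$. There are a random problem (1) with $F\in C^\nu(R^n)$ and random points $c_1,c_2,\dots$ with the following properties.*

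*a) The problem has a unique solution $x_*$, conditions 1)–4) hold there, and $c_i\to x_*$.*

*b) For every method, with probability one, each of the runs with starting data $(c_i,1/i)$ satisfies*

$$\limsup_{M\to\infty}\frac1M\ln\ln\frac1{\|w_M-x_*\|}\le\frac1{N+1}\ln\frac{112\,\nu KD}{D-N}. \tag{24}$$

*Proof.* Take a small $\rho_1>0$. With $\Theta$ from (21), define

$$\varepsilon_j=\rho_j^{4\nu},\qquad\rho_{j+1}=\varepsilon_j^{28\Theta}=\rho_j^{112\nu\Theta}. \tag{25}$$

Let $\xi_1,\xi_2,\dots$ be independent standard Gaussian vectors in $Q^{1+r}$. Put $\bar\xi_j=\xi_j$ if $\|\xi_j\|\le\varepsilon_j^{-1/2}$, and $\bar\xi_j=0$ otherwise. Define

$$F^j=F^{j-1}+\varepsilon_j\bar\xi_j,\qquad c_j=x_*(F^{j-1}),\qquad j\ge1.$$

We have $\|\varepsilon_j\bar\xi_j\|\le\rho_j^{2\nu}$. For small $\rho_1$, all $F^j$ therefore lie in $\Omega'$, and $\|c_{j+1}-c_j\|\le C\rho_j^{2\nu}$.

Let $U_j$ be the closed ball with centre $c_j$ and radius $\rho_j$. If $\rho_1$ is small, $U_{j+1}$ lies in the ball with centre $c_j$ and radius $\rho_j/2$. The points $c_j$ thus converge to a point $x_*$, and $\|x_*-c_j\|\le\rho_j/2$.

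Choose a smooth function $\chi$ which is supported in the unit ball and equals one on the ball of radius $1/2$. Put $\chi_j(x)=\chi((x-c_j)/\rho_j)$ and

$$F=F^0+\sum_{j\ge1}\varepsilon_j\chi_j\bar\xi_j. \tag{26}$$

Term $j$ has $C^\nu$ norm $O(\rho_j^\nu)$, with a constant depending only on $n$, $\nu$ and $\chi$. So the series converges in $C^\nu(R^n)$, and its sum is as small as we wish.

For small $\rho_1$ the feasible set of $F$ is a graph over $u$, and the objective restricted to it has a uniformly positive definite Hessian. The problem then has exactly one Kuhn–Tucker point, which is its solution and satisfies 1)–4). The sum (26) cut off after term $j$ coincides with $F^j$ on $U_{j+1}$, so $c_{j+1}$ is a Kuhn–Tucker point for it. Passing to the limit shows that $x_*$ is the Kuhn–Tucker point of $F$. This proves a).

To prove b), fix a method and the starting data $(c_i,1/i)$. Let $M_j$ be the least $M\ge0$ for which either $w_M$ or the point of evaluation $M+1$ lies in $U_j$. Put $M_j=\infty$ if there is none. The sequence $M_j$ is nondecreasing.

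Let $j\ge i$, and condition on the seed and on $\xi_1,\dots,\xi_{j-1}$. The terms of (26) with index at least $j$ are supported in $U_j$. Hence the conditioning determines $M_j$ and the first $M_j$ answers.

Suppose that $M_j<\infty$. Continue the run for $N$ more evaluations on an auxiliary function, obtained from (26) by dropping the terms after the $j$th and replacing $\bar\xi_j$ by $\xi_j$. An evaluation with operator $\mathcal D$ at a point $x$ returns a known vector plus $\varepsilon_j\mathcal D(\chi_j\xi_j)(x)$. The map $q\mapsto\mathcal D(\chi_jq)(x)$ is a linear functional on $Q$. This continuation is therefore a rule in the sense of Section 3. Its two named points are the current approximation and the next point of evaluation.

Apply Lemma 4 with $\bar F=F^{j-1}$ and $\varepsilon=\varepsilon_j$. With probability at least $1-C\varepsilon_j$, we have $\bar\xi_j=\xi_j$ and all named points lie outside $U_{j+1}$. On this event the auxiliary function agrees with $F$ near every point used, so the continuation coincides with the true run. Thus

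$$M_{j+1}\ge M_j+N+1$$

with probability at least $1-C\varepsilon_j$. If $M_j=\infty$, this inequality holds trivially.

The series $\sum\varepsilon_j$ converges. By the Borel–Cantelli lemma, almost surely there is a finite $b$ such that $M_j\ge(N+1)j-b$ for all $j$. Given $M$, we can then choose $j=M/(N+1)+O(1)$ with $M_j>M$. For this $j$ we have $w_M\notin U_j$, so $\|w_M-x_*\|\ge\rho_j/2$. By (25),

$$\ln\ln(2/\rho_j)=j\ln(112\nu\Theta)+O(1).$$

This gives (24) for the chosen $i$. There are countably many $i$, so b) follows. $\square$

We can now give the precise meaning of (5). Say that a method *guarantees* the efficiency $\alpha$ if the following holds on every problem which satisfies 1)–4) and has Lipschitz second derivatives near $x_*$: for all starting data close enough to $(x_*,0)$, the efficiency (3) is almost surely at least $\alpha$. The neighbourhood may depend on the problem. Let $e_*(n,r)$ be the supremum of the efficiencies guaranteed by some method.

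**Theorem 4** *As $n\to\infty$, uniformly in $0\le r<n$,*

$$\ln K-\ln\ln K-O(1)\le D\,e_*(n,r)\le\ln K+\ln\ln K+O(1).$$

*The lower estimate is achieved by the method (6)–(11) with $m=\lceil K/\ln K\rceil$, which uses function values only.*

*Proof.* Recall that $K\ge\sqrt{n/2}\to\infty$. For the stated $m$ we have

$$m(d+1)=O(D/\ln K),\qquad\ln(1+m/4)\ge\ln K-\ln\ln K-\ln4.$$

The lower estimate now follows from (16).

For the upper estimate use Theorem 3 with $\nu=3$ and $N=D-\lceil D/\ln K\rceil$. Then $D/(D-N)\le\ln K$ and $N+1\ge D(1-1/\ln K)$. The right side of (24) is therefore at most $(\ln K+\ln\ln K+O(1))/D$.

By Fubini's theorem, for any given method there is one fixed problem on which (24) holds for all $i$ and almost every seed. This problem is of class $C^3$, and its starting data $(c_i,1/i)$ tend to $(x_*,0)$. The method consequently cannot guarantee a larger efficiency. $\square$

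*Remark.* Theorem 3 covers Newton's method and the quasi-Newton methods of [1–6], when each partial derivative of $F$ is counted as one evaluation. In this count, access to derivatives does not improve the leading term of the optimal efficiency. Nor does any fixed finite amount of extra smoothness, since $\nu$ enters (24) only through $\ln\nu$. No optimality is claimed for the count in which a whole gradient costs as much as one function value.
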